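# Self-interaction against updating passivity at any selection strength: the exact worst-case threshold for pairwise imitation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under weak selection, playing against one's own strategy helps cooperation, while reluctance to abandon that strategy hinders it. We ask how much of the first is needed to overcome the second at arbitrary selection strength. Agents occupy an undirected weighted network and consult one role model at a time, along symmetric learning links that may be rewired adaptively. We call cooperation *safe* if the fixation probability of a single defector vanishes in large populations, uniformly over all such structures. For every two-strategy game and every pairwise rule with positive continuous rates, we prove that cooperation is safe exactly when some affine function satisfies one explicit inequality. For the donation game with exponential fitness, this gives the exact threshold at every selection strength. The threshold never falls as passivity grows, yet when the two weights are equal, raising them never destroys safety. We also classify the rules that favor higher payoffs: strictly dominant strategies are always safe exactly when the imitation odds are a ratio of affine fitnesses. This classification holds even for fixed networks, provided the interaction and learning graphs may differ. Finally, the strict form of the inequality implies takeover on infinite lattices.

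**Highlights**

- A necessary and sufficient condition for safety under pairwise imitation with adaptive links
- An exact worst-case threshold in self-interaction, passivity and selection strength
- At equal weights, self-interaction outweighs passivity for this threshold
- Only affine fitness ratios respect dominance on all fixed networks

## 1. Introduction

The fate of cooperation in a structured population depends on who plays with whom and on how strategies are revised [1,2]. Under weak selection this dependence is well understood. There are explicit conditions for regular graphs [3], arbitrary weighted graphs [4] and infinite lattices [5], and birth–death updating is known to give cooperators no help on isothermal graphs [6]. Stronger selection can reverse weak-selection predictions [7], and little is known about it in general. The usual guarantee at all selection strengths requires one strategy to earn more than the other in every possible contest, as in [8, Theorem 1] and [9].

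Wang, Zhu and Szolnoki [10] studied two opposing self-loops. An agent plays against its own strategy with weight $w_I$, and gives its own fitness weight $w_R$ when it updates. On a large transitive graph of degree $k$, they showed that weak selection favors cooperation when

$$\frac bc>\frac{k(1+w_R)}{(k-1)w_I+(k+1)w_Iw_R+1-w_R}.\tag{1}$$

On their lattices, self-interaction prevails when the weights are equal. They also voiced the intuition that self-interaction should produce cooperation regardless of the network and the updating rule. Indeed, at full passivity Eq. (1) becomes $w_Ib>c$, in which the network no longer appears. Zeng, Feng and Szolnoki [11] treated heterogeneous graphs, again under weak selection. It has remained unknown how much self-interaction actually makes cooperation independent of the network at a given passivity and selection strength.

We answer this question for agents who consult one role model at a time. This setting contains the Fermi rule, and it contains the fully passive limit of [10] for every degree. Theorem 1 gives a necessary and sufficient condition for cooperation to resist invasion on all networks, when learning links may be rewired adaptively. Theorem 2 solves that condition for the two self-loops. Theorem 3 identifies the rules that respect dominance on all fixed networks, a spatial counterpart of the characterizations of Schlag [12] and of Hofbauer and Weibull [13]. Theorem 4 treats infinite lattices and proves, for positive payoffs, a behavior that Lanchier [8] observed in simulations.

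The sufficiency proof combines the martingale approach to constant selection [14] with the quadratic potential of a network game [15]. The main work is the converse, which turns any failure of that martingale into a population that a single defector can conquer.

## 2. Model

A population $V$ has $N$ agents. Agent $i$ cooperates ($s_i=1$) or defects ($s_i=0$). The interaction network has weights $\omega_{ij}=\omega_{ji}\ge0$, with $\omega_{ii}=0$ and $\mu_i=\sum_j\omega_{ij}>0$. We call it *regular* if every $\mu_i=1$. The *share* of agent $i$ is the weighted fraction of cooperators among its partners,

$$h_i=\frac1{\mu_i}\sum_j\omega_{ij}s_j .$$

Its payoff $\pi_i$ is $\pi_C(h_i)$ or $\pi_D(h_i)$, according to its strategy, where $\pi_C$ and $\pi_D$ are continuous. In the donation game with $b>c>0$ and self-interaction weight $w_I$,

$$\pi_i=(w_Ib-c)s_i+(1-w_I)b\,h_i .\tag{2}$$

Learning links have weights $\lambda_{ij}=\lambda_{ji}\ge0$. Agent $i$ adopts the strategy of $j$ at rate

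$$W(s_i\gets s_j)=\frac{\lambda_{ij}}{\mu_i}\,g(\pi_j,\pi_i),\tag{3}$$

where the *rule* $g$ is positive and continuous. For $\lambda=\omega$ this is ordinary pairwise comparison on a weighted graph. Our main example is

$$g(\pi_j,\pi_i)=\frac{F_j}{w_RF_i+(1-w_R)F_j},\qquad F_i=e^{\delta\pi_i},\tag{4}$$

with passivity $0<w_R\le1$ and any selection strength $\delta>0$. Up to a change of time scale, this is the rule of [10] with a single role model. At $w_R=1/2$ it is the Fermi rule [2]. At $w_R=1$ it is the limit of the rule of [10] with any number of role models.

A *schedule* chooses the weights $\lambda$ anew after each strategy change, possibly using the whole history. We require only that some cooperator–defector link has positive weight while both strategies are present. A *fixed network* has constant weights and a connected learning graph.

In a finite population, each change creates a cooperator with probability bounded away from zero, so fixation is certain. Let $\rho_C$ and $\rho_D$ be the fixation probabilities of a single, uniformly placed cooperator and defector.

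We call cooperation **safe** if $\sup\rho_D\to0$ as $N\to\infty$, where the supremum runs over all networks of size $N$ and all schedules. Safety of defection is defined in the same way with $\rho_C$.

## 3. Theoretical analysis

### 3.1. The condition for safe cooperation

When a cooperator with share $x$ meets a defector with share $y$ on a regular network, the odds in favor of the cooperator are

$$\phi(x,y)=\frac{g(\pi_C(x),\pi_D(y))}{g(\pi_D(y),\pi_C(x))}.$$

A *certificate* with *margin* $r\ge1$ is an affine function $\ell$, positive on $[0,1]$, such that

$$\phi(x,y)\,\ell(y)\ge r\,\ell(x)\qquad\text{for all }x,y\in[0,1].\tag{5}$$

A nonnegative, nonzero affine solution of Eq. (5) is automatically positive, because $\ell(y)=0$ would force $\ell\le0$.

**Theorem 1.** *Cooperation is safe if and only if a certificate exists. More precisely:*

*(a) If a certificate exists, then $\rho_D<2/N$ for every network and schedule. If its margin is $r>1$, then on regular networks*

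$$\rho_C\ge1-r^{-\ell(0)/\max\ell},\qquad \rho_D\le\frac{r-1}{r^{N/2}-1}.\tag{6}$$

*(b) If no certificate exists, there is $\varepsilon>0$ such that, for every large $N$, some regular network and schedule give $\rho_D\ge\varepsilon$.*

*Proof of (a).* For a set $S$ of cooperators, put

$$\Phi(S)=\ell(0)\sum_{i\in S}\mu_i+\frac{\ell(1)-\ell(0)}2\sum_{i,j\in S}\omega_{ij}.\tag{7}$$

Turning agent $i$ into a cooperator raises $\Phi$ by $\Delta_i=\mu_i\ell(h_i)$, and the reverse change lowers it by the same amount. For a cooperator $j$ and a defector $i$, Eqs. (3) and (5) give

$$W(s_i\gets s_j)\,\Delta_i\ \ge\ r\,W(s_j\gets s_i)\,\Delta_j .\tag{8}$$

Thus $\Phi$ is a submartingale under every schedule. By optional stopping, cooperation fixes from $S$ with probability at least $\Phi(S)/\Phi(V)$. Since $\Phi(V)=\frac12[\ell(0)+\ell(1)]\sum_i\mu_i$,

$$\rho_D\le\frac1N\sum_i\frac{\mu_i\ell(1)}{\Phi(V)}<\frac2N .$$

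Now let $r>1$, and let $M$ bound all the increments $\Delta_i$. Convexity gives

$$1-r^{-\Delta_i/M}\ge\frac{r-1}{r}\,\frac{\Delta_i}M,\qquad r^{\Delta_j/M}-1\le(r-1)\frac{\Delta_j}M .\tag{9}$$

By Eqs. (8) and (9), $r^{-\Phi/M}$ is a supermartingale. Cooperation therefore fixes from $S$ with probability at least

$$\frac{1-r^{-\Phi(S)/M}}{1-r^{-\Phi(V)/M}}.$$

On a regular network we may take $M=\max\ell$, and then $\Phi(V)/M\ge N/2$. Choosing $S=\{i\}$ and $S=V\setminus\{i\}$ gives Eq. (6). ∎

### 3.2. Invasion when the condition fails

To prove part (b), we construct a core of bounded size that runs through a closed cycle of configurations. The contests that drive the cycle export defectors to the rest of the population.

**Step 1: two lists of shares.** Write $\mathbf e(x)=(1-x,x)$, so that $\ell(x)$ is the scalar product of $(\ell(0),\ell(1))$ with $\mathbf e(x)$. Consider the convex hull of the vectors

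$$\phi(x,y)\mathbf e(y)-\mathbf e(x),\qquad x,y\in[0,1].$$

If this hull missed the open negative quadrant, a separating line would give a nonnegative, nonzero solution of Eq. (5) with $r=1$. Hence some finite convex combination has both coordinates negative.

Approximate by rationals and clear denominators. We obtain finitely many pairs $(x_\nu,y_\nu)$ and positive integers $m_\nu,n_\nu,n',n''$ with

$$n_\nu>\phi(x_\nu,y_\nu)\,m_\nu,\qquad \sum_\nu m_\nu\mathbf e(x_\nu)=\sum_\nu n_\nu\mathbf e(y_\nu)+n'\mathbf e(0)+n''\mathbf e(1).\tag{10}$$

Let $K$ be a large integer. The *down list* has $Km_\nu$ entries $x_\nu$, and the *up list* has $Kn_\nu$ entries $y_\nu$. We say that these entries have class $\nu$. The up list also has $Kn'$ zeros and $Kn''$ ones, which belong to no class.

By Eq. (10), the two lists have the same length, say $Kn$, and the same sum. Enumerate them in any order as $(d_t)$ and $(u_t)$.

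**Step 2: a cycle that realizes the lists.** Take one agent for each index $t$. Let $Y=\{t:d_t>u_t\}$, and let $X$ contain the remaining indices. Since the sums agree,

$$\sum_{t\in Y}(d_t-u_t)=\sum_{t\in X}(u_t-d_t)=:Z .$$

Join $t\in Y$ to $t'\in X$ with interaction weight $(d_t-u_t)(u_{t'}-d_{t'})/Z$, omitting these edges if $Z=0$. Give each agent $t$ two private partners, called anchors. One cooperates and has weight $\min(u_t,d_t)$. The other defects and has weight $1-\max(u_t,d_t)$. Then $\mu_t=1$.

Starting with all of $X\cup Y$ defecting, consider four successive phases:

1. The agents of $Y$ turn to cooperation.
2. The agents of $X$ turn to cooperation.
3. The agents of $Y$ turn to defection.
4. The agents of $X$ turn to defection.

Whatever the order within a phase, agent $t$ has share $u_t$ while it waits to become a cooperator, and share $d_t$ while it waits to become a defector.

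The *core* consists of four copies of this structure, one in each phase. Pair up the copies, and join corresponding anchors with the weight needed to make the core regular. A *round* advances every copy by one phase. It therefore requires exactly one upward change for each entry of the up list and one downward change for each entry of the down list.

The other $N-12Kn$ agents form a ring with interaction weights $1/2$. Its defectors will always form an arc. While the arc and its complement both contain at least two agents, the agents on either side of an end of the arc have share $1/2$.

**Step 3: the schedule in a round.** Only one learning link is active at a time, and anchors are not used.

For each class $\nu$, link a waiting defector of that class to a waiting cooperator of that class. Either outcome completes one required change, and the odds of the upward change are $\phi(x_\nu,y_\nu)$. Repeat until one side of the class is exhausted. By Eq. (10) and the law of large numbers, all downward changes in all classes are completed in this way with probability $1-o(1)$ as $K\to\infty$.

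Next, link each agent that is still waiting to a ring agent of the opposite strategy at an end of the arc. Repeat until the waiting agent changes. Meanwhile, a waiting defector lengthens the arc by a geometrically distributed amount, and a waiting cooperator shortens it by such an amount. The means lie between $1/\Gamma$ and $\Gamma$, where $\Gamma$ bounds both $\phi$ and $1/\phi$.

Let $G$ and $L$ be the total gain and loss of the arc in a round, ignoring for now the limits on its length. At least $K$ waiting defectors belong to no class, so

$$\mathbb E\,G\ge K/\Gamma,\qquad \mathbb E\,L\le\Gamma Kn\cdot o(1).$$

Fix $K$ so that $\mathbb E\,G>\mathbb E\,L$. This choice does not depend on $N$.

**Step 4: fixation.** The pairs $(G_m,L_m)$ of successive rounds are independent and identically distributed. If the arc starts with length $z$, its length throughout round $m$ is at least

$$z+\sum_{l<m}(G_l-L_l)-L_m .$$

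This quantity tends to infinity almost surely. Choose $z$, independently of $N$, so that with probability at least $1/2$ it never falls below $2$. On that event, the arc eventually covers all but one agent of the ring. We stop the rounds at that moment.

For large $N$, the initial defector lies in the ring with probability at least $1/2$. At most $12Kn+z$ consecutive victories by defectors then prepare the core and the initial arc. After the rounds, at most $12Kn+1$ further victories complete fixation. The schedule can arrange each of these contests, and each is won with probability at least $1/(1+\Gamma)$. After any failure, the schedule may continue arbitrarily. Thus $\rho_D$ is bounded below independently of $N$. ∎

The interaction network can also be made connected. For each $N$, mixing in a sufficiently weak ring through all agents changes $\rho_D$ arbitrarily little.

### 3.3. Self-interaction against updating passivity

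We now take the donation game (2) with $w_I<1$ and the rule (4). Put

$$A=\delta(w_Ib-c),\qquad B=\delta(1-w_I)b,\qquad \kappa=\frac{1-w_R}{w_R}.$$

The odds are

$$\phi(x,y)=\xi\big(A+B(x-y)\big),\qquad \xi(z)=\frac{e^{z}+\kappa}{e^{-z}+\kappa}.\tag{11}$$

We solve Eq. (5) with $r=1$. Taking $x=y$ shows that $A\ge0$ is necessary. If $A\ge B$, a constant $\ell$ works.

Suppose that $0\le A<B$. The pair $(x,y)=(0,1)$ forces $\ell$ to increase, so we may write $\ell(h)=\theta+h$ with $\theta>0$. For a fixed difference $x-y=t>0$, the ratio $\ell(x)/\ell(y)$ is largest at $y=0$. For a fixed difference $y-x=u>0$, it is largest at $y=1$. Hence Eq. (5) is equivalent to

$$\frac{t}{\xi(A+Bt)-1}\le\theta\le\frac{u}{1-\xi(A-Bu)}-1\qquad(0<t\le1,\ A/B<u\le1).$$

Substitute $p=A+Bt$ and $q=Bu-A$. A suitable $\theta$ exists exactly when

$$H(p,q):=(q+A)\frac{e^{q}+\kappa}{\sinh q}-(p-A)\frac{e^{-p}+\kappa}{\sinh p}-2B\ \ge0\tag{12}$$

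for all $A<p\le A+B$ and $0<q\le B-A$. The variables separate, so this is a comparison of two one-dimensional extrema.

Let $\Omega(B,w_R)$ be the least $A\ge0$ for which Eq. (12) holds, the condition being vacuous for $A\ge B$. We also need the logarithm of Specht's ratio [16],

$$\Lambda(z)=\max_{0\le h\le1}\big[\ln(1-h+he^z)-zh\big]=\ln\frac{e^z-1}{z}+\frac z{e^z-1}-1 .$$

**Theorem 2.** *For the donation game with the rule (4), at every selection strength $\delta>0$:*

*(a) We have $0<\Omega<B$. Cooperation is safe exactly when $A\ge\Omega$, and defection is safe exactly when $A\le-\Omega$. Strict inequality gives a margin $r>1$.*

*(b) The threshold $\Omega$ is nondecreasing in $B$ and in the passivity $w_R$, and*

$$\Omega(B,\tfrac12)=\Lambda(B),\qquad \Omega(B,1)=\tfrac12\Lambda(2B)\le\tfrac14B^2.\tag{13}$$

*(c) Fix $b$, $c$ and $\delta$. If cooperation is safe at $w_I=w_R=w$, it is safe at every larger common weight.*

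*Proof.* (a) Normalize certificates by $\ell(0)+\ell(1)=1$. A limit of certificates is again a certificate, so the safe parameters form a closed set. Since $\xi$ is strictly increasing, a certificate for one value of $A$ has margin $r>1$ for every larger value. Hence the safe values of $A$ form the interval $[\Omega,\infty)$.

At $A=0$, we have $H\to-2B$ as $p,q\to0$, so $\Omega>0$. For $A$ close to $B$, the variable $q$ is small and $H>0$, so $\Omega<B$. Exchanging the strategies, and replacing $\ell(h)$ by $\ell(1-h)$, gives the same condition with $-A$ in place of $A$.

(b) Lowering $B$ increases $H$ and shrinks the ranges of $p$ and $q$. This proves monotonicity in $B$.

The coefficient of $\kappa$ in $H$ is

$$D(p,q)=\frac{q+A}{\sinh q}-\frac{p-A}{\sinh p}.$$

We claim that Eq. (12) forces $D\ge0$ throughout its range. Since $D$ decreases in $q$, it suffices to consider $q=B-A$. If $D<0$ there, then $p-A\le B$ implies $p<q$. Using $e^q=2\sinh q+e^{-q}$, we would get

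$$H=\frac{B}{\sinh q}(e^{-q}+\kappa)-\frac{p-A}{\sinh p}(e^{-p}+\kappa)<0,$$

a contradiction. Safety therefore persists when $\kappa$ increases, that is, when $w_R$ decreases.

For $w_R\in\{1/2,1\}$ we have $\xi(z)=e^{mz}$ with $m=2w_R$. After rescaling $\ell$, Eq. (5) becomes

$$e^{mBh}\le\ell(h)\le e^{mA}e^{mBh}\qquad(0\le h\le1).$$

The smallest affine function above $e^{mBh}$ is its chord, so $m\Omega=\Lambda(mB)$. The bound $\Lambda(z)\le z^2/8$ is Hoeffding's lemma for a Bernoulli variable [17].

Part (c) is proved in Appendix A. ∎

**Table 1.** The condition for safe cooperation at special parameter values.

| Parameters | Condition |
|---|---|
| general | $w_Ib-c\ge\Omega\big(\delta(1-w_I)b,\,w_R\big)/\delta$ |
| $w_R=1/2$ (Fermi rule) | $w_Ib-c\ge\Lambda\big(\delta(1-w_I)b\big)/\delta$ |
| $w_R=1$ (full passivity) | $w_Ib-c\ge\Lambda\big(2\delta(1-w_I)b\big)/(2\delta)$ |
| $\delta\to0^+$ | $w_Ib>c$ |
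| $\delta\to\infty$, $w_R\ge1/2$ | $w_Ib-c\ge(1-w_I)b$ |

Table 1 shows that the threshold connects the passive limit of Eq. (1) with the elementary requirement that no defector ever out-earns a cooperator. For $b=2$ and $c=1$, these extremes are $w_I=0.5$ and $w_I=0.75$. At $\delta=1$, the exact requirement is $w_I\approx0.55$ under the Fermi rule and $w_I\approx0.58$ at full passivity. In the window $|A|<\Omega$, either strategy can be made to invade.

The sufficient condition also covers the death–birth rule of [10] near full passivity, for any degree. Its rates are

$$(1-w_R)\frac{\lambda_{ij}}{\mu_i}\frac{F_j}{F_i}\,[1+O(1-w_R)],$$

with an error that is uniform over networks and configurations. If $A>\Lambda(2B)/2$, then Eq. (8) holds with some $r>1$ for all $w_R$ close enough to $1$. The bounds of Theorem 1(a) follow.

## 4. Fixed networks

### 4.1. The rules that respect dominance

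For $A>0$, cooperation strictly dominates defection, yet it need not be safe. We now show that this failure does not depend on adaptive rewiring, and that only one family of rules avoids it. Write $\chi(u,v)=g(u,v)/g(v,u)$.

**Theorem 3.** *Let $J$ be an open interval. Let $g$ be positive and continuous on $J^2$, with $\chi(u,v)>1$ whenever $u>v$. The following are equivalent.*

*(i) There is a constant $\alpha$, with $u+\alpha>0$ on $J$, such that $\chi(u,v)=(u+\alpha)/(v+\alpha)$.*

*(ii) In every $2\times2$ game with payoffs in $J$, a strictly dominant strategy is safe.*

*(iii) Statement (ii) holds when safety is tested only on fixed regular networks, whose interaction and learning graphs may differ.*

*Proof.* In a $2\times2$ game, $\pi_C$ and $\pi_D$ are affine. Under (i), if $\pi_C>\pi_D$, then $\ell=\pi_D+\alpha$ is a certificate with margin $r>1$. Thus (i) implies (ii), which implies (iii).

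Assume (iii). Fix $u<v$ in $J$ and, for small $|a|$, consider the game

$$\pi_D(h)=u+(v-u)h,\qquad \pi_C=\pi_D+a .$$

A *module* is a fixed regular network with one marked agent. Let $\rho_C^\circ$ and $\rho_D^\circ$ be the fixation probabilities, within the module, of a mutant at the marked agent. Take $m$ copies and join all marked agents by learning links of weight $\epsilon$.

We separate time scales as in deme models [18]. For fixed $m$, a mixed module becomes unanimous before the next change between modules with probability $1-O(\epsilon)$. As $\epsilon\to0$, the number of cooperating modules therefore becomes a random walk whose upward and downward probabilities have ratio

$$Q=\chi(v+a,u)\,\rho_C^\circ/\rho_D^\circ .$$

If $Q>1$ at $a=0$, then $Q>1$ for some $a<0$. For every $m$, a dominated cooperator at a marked agent then fixes with limiting probability at least $\rho_C^\circ(1-1/Q)$. This contradicts (iii). The case $Q<1$ is symmetric. Hence $Q=1$ at $a=0$ for every module. We apply this to two kinds of module.

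*Complete modules.* Take $n+1$ agents with complete, uniformly weighted interaction and learning graphs. Put $u_l=u+(v-u)l/n$. With $l$ cooperators, the ratio of the upward to the downward rate is $\chi(u_{l-1},u_l)$. The product of these ratios is $\rho_C^\circ/\rho_D^\circ$, so $Q=1$ reads

$$\chi(v,u)=\prod_{l=1}^n\chi(u_l,u_{l-1}).$$

Applying this also to $[u,u_l]$ and $[u_l,v]$ gives $\chi(v,u)=\chi(v,u_l)\chi(u_l,u)$. By continuity, the same holds at every intermediate point. Therefore $\chi(v,u)=f(v)/f(u)$ for a positive, continuous, strictly increasing function $f$.

*A module with four agents.* Let the interaction graph be the cycle $1,2,3,4$ with weights $1/2$, and mark agent $1$. The learning graph is a star with $\lambda_{13}=\lambda_{34}=1$ and $\lambda_{23}\to\infty$. Write $f_h=f(u+(v-u)h)$.

In the limit, any disagreement between agents $2$ and $3$ is settled immediately. The set of cooperators then moves along the chain

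$$\emptyset,\quad\{1\},\quad\{1,2,3\},\quad\{1,2,3,4\}.$$

From $\{1\}$, agents $1$ and $3$ compete at even odds. If $3$ is converted, it converts $2$ with probability $f_0/(f_0+f_1)$. The ratio of downward to upward moves is thus $\gamma_1=(f_0+f_1)/f_0$.

From $\{1,2,3\}$, agent $3$ faces agent $4$ at odds $f_{1/2}:f_1$. If $3$ is converted, it converts $2$ with probability $1/2$. The corresponding ratio is $\gamma_2=f_1/(2f_{1/2})$.

Now $1/\rho_C^\circ=1+\gamma_1+\gamma_1\gamma_2$, and $\rho_D^\circ$ is obtained by exchanging $f_0$ and $f_1$. Hence

$$Q=\frac{2f_1+f_0+\eta f_0}{2f_0+f_1+\eta f_1},\qquad \eta=\frac{f_0+f_1}{2f_{1/2}}.\tag{14}$$

The numerator minus the denominator is $(f_1-f_0)(1-\eta)$, so $Q=1$ forces $\eta=1$. Thus $f$ is affine at all midpoints. Being continuous, it is affine, which gives (i). ∎

These modules apply directly to the rule (4). For $w_R\in\{1/2,1\}$, the function $f$ is exponential, so $\eta>1$ and $Q<1$. For $1/2<w_R<1$, the complete module with three agents gives $Q=\xi(B)/\xi(B/2)^2$. Clearing denominators shows that $Q-1$ has the sign of

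$$\kappa(\kappa-1)(e^{B/2}-1)^3(e^{B/2}+1),$$

which is negative. So for every $w_R\ge1/2$ and $B>0$, a single defector can conquer arbitrarily large fixed networks with probability bounded away from zero, when $A>0$ is small enough.

### 4.2. Infinite lattices

Consider Eq. (3) on $\mathbb Z^d$, with fixed, symmetric, translation-invariant weights of finite range. Assume that $\mu_i=1$ and that the learning graph is connected.

**Theorem 4.** *Suppose that a certificate has margin $r>1$. Then almost surely every agent changes strategy finitely often, and all agents end with the same strategy. There is $\gamma>0$ such that, from any initial set $S$ of cooperators, this strategy is defection with probability at most $e^{-\gamma|S|}$. In particular, infinitely many cooperators take over almost surely.*

*Proof.* Let $\psi_i=e^{-\epsilon|i|}$. Define $\Phi_\epsilon$ by Eq. (7), with $\mu_i$ replaced by $\psi_i$ and $\omega_{ij}$ by $\omega_{ij}\sqrt{\psi_i\psi_j}$. This function is bounded, and its increments are

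$$\Delta_i=\psi_i\ell(h_i)[1+O(\epsilon)].$$

Across a learning link, $\psi_i/\psi_j=1+O(\epsilon)$. For small $\epsilon$, Eq. (8) therefore holds with $\sqrt r$ in place of $r$, and

$$\tfrac12\psi_i\min\ell\le\Delta_i\le2\psi_i\max\ell .$$

The increments are summable, so Dynkin's formula applies. Each link with unequal strategies contributes a positive amount to the drift of $\Phi_\epsilon$, bounded below by a constant depending on the link. As $\Phi_\epsilon$ is bounded, each link spends a finite expected time in disagreement. Each agent consequently changes finitely often, and the limiting configuration is unanimous.

With $M=2\max\ell$, Eq. (9) shows that $r^{-\Phi_\epsilon/(2M)}$ is a supermartingale. It tends to $1$ when defection takes over. That event thus has probability at most $r^{-\Phi_\epsilon(S)/(2M)}$. Finally, $\Phi_\epsilon(S)\ge\frac12(\min\ell)\sum_{i\in S}\psi_i$, and we let $\epsilon\to0$. ∎

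For a positive payoff matrix, Lanchier's lattice model [8] is the rule $g(u,v)=u$, which satisfies Theorem 3(i). His simulations suggested that a strictly dominant strategy always wins, and he proved this in parts of the parameter space. Theorem 4 proves it for all positive payoff matrices, in every dimension and for every range.

## 5. Extension to alternative games

For a general game with payoffs $\mathbb R,\mathbb S,\mathbb T,\mathbb P$, self-interaction gives

$$\begin{aligned}\pi_C(h)&=w_I\mathbb R+(1-w_I)[h\mathbb R+(1-h)\mathbb S],\\ \pi_D(h)&=w_I\mathbb P+(1-w_I)[h\mathbb T+(1-h)\mathbb P].\end{aligned}$$

Whenever $\chi(u,v)=f(u)/f(v)$, a rescaled certificate is an affine function lying between $f\circ\pi_D$ and $f\circ\pi_C$. Safety then becomes the classical problem of affine separation [19].

For the rule (4) with $w_R\in\{1/2,1\}$, the lower function is convex, so it suffices to test its chord. Cooperation is safe exactly when

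$$(1-h)\,e^{2w_R\delta\pi_D(0)}+h\,e^{2w_R\delta\pi_D(1)}\le e^{2w_R\delta\pi_C(h)}\qquad(0\le h\le1).\tag{15}$$

If instead $F=1+\delta\pi>0$ and $w_R=1/2$, the condition is simply $\pi_C\ge\pi_D$. For the three games of [10], where $\mathbb R=1$ and $\mathbb P=0$, the resulting thresholds do not depend on $\delta$.

**Table 2.** Safe cooperation under linear fitness with $w_R=1/2$.

| Game | $(\mathbb S,\mathbb T)$ | Condition |
|---|---|---|
| Prisoner's dilemma, $b_{\rm PD}>1$ | $(0,\ b_{\rm PD})$ | $w_I\ge1-1/b_{\rm PD}$ |
| Stag hunt, $0<r_{\rm SH}<1$ | $(-r_{\rm SH},\ r_{\rm SH})$ | $w_I\ge r_{\rm SH}/(1+r_{\rm SH})$ |
| Snowdrift, $0<r_{\rm SD}<1$ | $(1-r_{\rm SD},\ 1+r_{\rm SD})$ | $w_I\ge r_{\rm SD}/(1+r_{\rm SD})$ |

## 6. Conclusion

Under pairwise imitation, self-interaction can make cooperation independent of the network, but merely repaying the cost of a donation is generally not enough. Dominance suffices in all games only when the imitation odds are a ratio of affine fitnesses. With exponential fitness, the return $w_Ib$ must exceed the cost by at least $\Omega/\delta$. This surplus vanishes under weak selection and never decreases with passivity. When the two weights rise together, self-interaction still prevails, so the main conclusion of [10] has a worst-case counterpart at every selection strength.

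Two questions remain open. The threshold $\Omega$ is sufficient on fixed networks, but we have proved it necessary only when learning links can be rewired, and the exact threshold for fixed networks may be smaller. Our results also do not cover death–birth updating with several role models, except near full passivity.

## Appendix A. Equal weights

We prove Theorem 2(c). Absorb $\delta$ into $b$ and $c$, so that $A=wb-c$, $B=(1-w)b$ and

$$\kappa A<B.\tag{A.1}$$

As $w$ increases, $A+B$ stays fixed and the ranges of $p$ and $q$ in Eq. (12) shrink. Put

$$\Sigma=\frac{e^q+\kappa}{\sinh q}+\frac{e^{-p}+\kappa}{\sinh p}=\frac{\cosh q+\kappa}{\sinh q}+\frac{\cosh p+\kappa}{\sinh p}.$$

Differentiation at fixed $p$ and $q$ gives

$$E:=\frac{\partial(wH)}{\partial w}=\frac B\kappa(\Sigma+2)-2B+(q+A)\frac{e^q-1}{\sinh q}+(p-A)\frac{1-e^{-p}}{\sinh p}.\tag{A.2}$$

Suppose that the statement fails. The safe weights form a closed set, so some safe $w$ is the limit of unsafe weights $w_n>w$. At this $w$ we have $0<A<B$.

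Choose $(p_n,q_n)$ violating Eq. (12) at $w_n$. These points are also admissible at $w$, where they satisfy Eq. (12). They stay away from $q=0$, because $H\to\infty$ there. Passing to a subsequence and using the mean value theorem, we obtain a minimizer $(p,q)$ of $H$ at $w$ with

$$H(p,q)=0,\qquad E\le0 .$$

Here $p>A$, since otherwise increasing $p$ would make $H$ negative. Each of the following cases gives a contradiction.

**Case 1: $q\ge p$.** Since $H=0$, Eq. (A.2) becomes $E=(B/\kappa)(\Sigma+2)-(1+\kappa)D$. The function $z/\sinh z$ decreases, so

$$(1+\kappa)D\le(1+\kappa)A\Big(\frac1{\sinh q}+\frac1{\sinh p}\Big)\le A\Sigma .$$

By Eq. (A.1), $E>0$.

**Case 2: $q=B-A$.** Using $\Sigma/\kappa>1/\sinh q$ in Eq. (A.2) gives $E/B>e^q/\sinh q-2>0$.

**Case 3: $\kappa\le2+2\sqrt2$.** Put $z=e^q$. From $H=0$ we get $(q+A)/\sinh q\ge2B/(z+\kappa)$. Also $\Sigma>2+2\kappa/z$. Hence

$$\frac E{2B}>\frac2\kappa+\frac1z-\frac{1+\kappa}{z+\kappa}\ge\frac{(1+\sqrt2)^2-(1+\kappa)}{z+\kappa}\ge0,$$

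where the middle step is the Cauchy–Schwarz inequality.

**Case 4: $q<p$, $q<B-A$ and $\kappa>2+2\sqrt2$.** The minimum in $q$ is interior, and $\partial_qH=0$ gives

$$q+A=\frac{(e^q+\kappa)\sinh q}{1+\kappa\cosh q}.\tag{A.3}$$

The point $p$ maximizes $(z-A)/(\xi(z)-1)$ on $(A,A+B]$. Thus $\xi(z)-1-(z-A)\xi'(z)\ge0$ at $z=p$. This expression is positive for $0<z\le A$. It decreases for $z>A$, because

$$\xi'(z)=\frac{2(1+\kappa\cosh z)}{(e^{-z}+\kappa)^2}$$

increases for $z>0$. It is therefore nonnegative at $z=q$, which means

$$q-A\le\frac{(e^{-q}+\kappa)\sinh q}{1+\kappa\cosh q}<1.\tag{A.4}$$

Adding Eqs. (A.3) and (A.4) and rearranging,

$$\kappa\,(q\cosh q-\sinh q)\le\sinh q\cosh q-q.\tag{A.5}$$

The bracket on the left and the expression on the right both vanish at $0$. Their derivatives are $q\sinh q$ and $2\sinh^2q$. Since $\sinh q\le2q$ on $[0,2]$ and $\kappa>4$, Eq. (A.5) forces $q>2$.

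Then Eq. (A.5) gives $\kappa<\sinh q$, and Eq. (A.4) gives $A>q-1>q/2$. From $H=0$ we conclude that

$$2B\le(q+A)\frac{e^q+\kappa}{\sinh q}<3A\Big(\frac2{1-e^{-4}}+1\Big)<9.2\,A .$$

By Eq. (A.1), $\kappa<4.6<2+2\sqrt2$, a contradiction. ∎

## References

[1] M. A. Nowak, R. M. May, Evolutionary games and spatial chaos, Nature 359 (1992) 826.

[2] G. Szabó, C. Tőke, Evolutionary prisoner's dilemma game on a square lattice, Phys. Rev. E 58 (1998) 69.

[3] H. Ohtsuki, C. Hauert, E. Lieberman, M. A. Nowak, A simple rule for the evolution of cooperation on graphs and social networks, Nature 441 (2006) 502.

[4] B. Allen et al., Evolutionary dynamics on any population structure, Nature 544 (2017) 227.

[5] R. Durrett, Spatial evolutionary games with small selection coefficients, Electron. J. Probab. 19 (2014), no. 121.

[6] B. Allen, G. Lippner, M. A. Nowak, Evolutionary games on isothermal graphs, Nat. Commun. 10 (2019) 5107.

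[7] A. McAvoy, A. Rao, C. Hauert, Intriguing effects of selection intensity on the evolution of prosocial behaviors, PLoS Comput. Biol. 17 (2021) e1009611.

[8] N. Lanchier, Evolutionary games on the lattice: payoffs affecting birth and death rates, Ann. Appl. Probab. 25 (2015) 1108.

[9] A. Chowdhury, Protected domains and cooperative invasion on weighted networks, arXiv:2609.10463 (2026).

[10] C. Wang, W. Zhu, A. Szolnoki, The conflict between self-interaction and updating passivity in the evolution of cooperation, arXiv:2306.02135 (2023).

[11] Z. Zeng, M. Feng, A. Szolnoki, Evolutionary dynamics with self-interaction learning in networked systems, arXiv:2507.00422 (2025).

[12] K. H. Schlag, Why imitate, and if so, how?, J. Econ. Theory 78 (1998) 130.

[13] J. Hofbauer, J. W. Weibull, Evolutionary selection against dominated strategies, J. Econ. Theory 71 (1996) 558.

[14] T. Monk, P. Green, M. Paulin, Martingales and fixation probabilities of evolutionary graphs, Proc. R. Soc. A 470 (2014) 20130730.

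[15] D. Monderer, L. S. Shapley, Potential games, Games Econ. Behav. 14 (1996) 124.

[16] W. Specht, Zur Theorie der elementaren Mittel, Math. Z. 74 (1960) 91.

[17] W. Hoeffding, Probability inequalities for sums of bounded random variables, J. Am. Stat. Assoc. 58 (1963) 13.

[18] C. Hauert, L. A. Imhof, Evolutionary games in deme structured, finite populations, J. Theor. Biol. 299 (2012) 106.

[19] K. Nikodem, S. Wąsowicz, A sandwich theorem and Hyers–Ulam stability of affine functions, Aequationes Math. 49 (1995) 160.
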